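# Smoothing Newton Method for Monotone Variational Inequality Problems under the Slater Condition and a Local Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable monotone variational inequality problems with a $C^1$ map and finitely many $C^2$ convex constraints satisfying the Slater condition. Qi and Sun proved fast convergence of a smoothing Newton method for such problems, assuming a bounded solution set, nonsingular generalized Jacobians, and linearly independent active gradients. We replace all three assumptions by a local error bound for the natural residual. Our method converges globally and Q-superlinearly, and Q-quadratically if the Jacobian of the map and the Hessians of the constraints are locally Lipschitz. The projection onto the feasible set need not be semismooth. In the Lipschitz case, we also give a version that solves only linear systems and whose primal–dual iterates converge Q-quadratically.

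**Key Words.** Variational inequality problems, smoothing Newton methods, degenerate constraints, error bounds, quadratic convergence.

## 1. Introduction

This paper is concerned with the nonsmooth equation
$$H(x):=x-\Pi(x-F(x))=0,\tag{1}$$
where $\Pi$ is the Euclidean projection onto
$$X:=\{x\in\mathbb R^n\mid g_i(x)\le 0,\ i=1,\dots,m\},\qquad m\ge1.\tag{2}$$
The set $S$ of roots of (1) is the solution set of the variational inequality problem (VIP): find $x^*\in X$ with $F(x^*)^T(x-x^*)\ge0$ for all $x\in X$. Two assumptions are in force throughout.

(A1) Each $g_i$ is convex and twice continuously differentiable, and $g(x^\circ)<0$ for some $x^\circ$.

(A2) $F$ is continuously differentiable and monotone on $\mathbb R^n$, and $S\ne\emptyset$.

Qi and Sun (Ref. 1) smoothed $\Pi$ by a logarithmic barrier and built a Newton method on this smoothing. Their Corollary 6.2 gives global and superlinear convergence to a solution $x^*$ provided that:

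- (a) $S$ is bounded;
- (b) all matrices $I-U[I-F'(x^*)]$, $U\in\partial\Pi(x^*-F(x^*))$, are nonsingular;
- (c) the gradients of the constraints active at $x^*$ are linearly independent.

Their rate is quadratic if $F'$ and the $\nabla^2g_i$ are also Lipschitz near $x^*$. Condition (c) makes the smoothed projection semismooth in the sense of Ref. 2.

Barrier smoothing was later extended to general convex sets (Ref. 3). Chua and Hien (Ref. 4) obtained superlinear convergence when the gradient of the barrier is definable in an o-minimal structure. Hien and Chua (Ref. 5) obtained a quadratic rate when the Jacobian of the smoothed projection approaches a limit at a linear rate; they verified this for particular sets at points where $\Pi$ is differentiable.

Other types of methods also tolerate dependent constraints. The interior-point analysis of Ref. 6 requires strict complementarity. The local theories of Refs. 7–9 require an error bound for the Karush–Kuhn–Tucker (KKT) system, or a second-order condition implying one. The method of Ref. 10 solves quadratically constrained programs and converges superlinearly to isolated minimizers. The proximal Newton methods of Ref. 11 attain a quadratic rate under an error bound for (1), but each iteration approximately solves an affine VIP over $X$.

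We replace (a)–(c) by the condition that each solution has a neighborhood on which, for some $\kappa>0$,
$$\operatorname{dist}(x,S)\le\kappa\|H(x)\|.\tag{3}$$
This condition follows from (b), and it allows $S$ to be unbounded. Under (A1), (A2), and (3), we prove that a smoothing Newton method converges globally and Q-superlinearly. The rate is Q-quadratic under the Lipschitz conditions above (Theorem 5.3). Eventually, each iteration needs one projection, one smoothed projection, and one singular value decomposition. For locally Lipschitz $F'$ and $\nabla^2g_i$, a primal–dual version needs no projections and eventually solves one linear system per iteration (Theorem 6.1).

These results cannot be obtained by verifying semismoothness. Under (A1), $\Pi$ may fail to be strongly semismooth for polynomial constraints, and may fail to be semismooth for $C^\infty$ constraints. Without (c), the algorithm of Ref. 1 may converge only linearly. Our main tool is an estimate showing that the smoothed projection still has the expansion that Newton's method needs, as long as the smoothing parameter is not small relative to the distance from the base point.

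Several ingredients are borrowed. Linearization in the smoothing parameter is used in Ref. 12. The square root of the barrier parameter is a familiar scale for degenerate complementarity problems (Ref. 13). Newton steps of truncated rank are applied to nonisolated roots of smooth maps in Ref. 14. Lemma 5.1 adapts the argument of Ref. 15 on the limits of central points. Section 6 uses constraint identification in the spirit of Refs. 16–17 and the Levenberg–Marquardt step of Ref. 18.

Section 2 collects notation and known facts. Section 3 contains two estimates for the smoothed projection and two examples. The algorithm is stated in Section 4 and analyzed in Section 5. Section 6 treats the version with linear systems only, and Section 7 concludes.

## 2. Preliminaries

All norms are Euclidean or spectral. By (A2), $S$ is closed and convex. Given a closed ball $\mathcal B$ whose interior contains the points under study, let
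$$\omega(t):=t+\sup_{u,v\in\mathcal B,\ \|u-v\|\le t}\Big\{\|F'(u)-F'(v)\|+\sum_i\|\nabla^2g_i(u)-\nabla^2g_i(v)\|\Big\}.$$
Then $\omega(t)\ge t$, $\omega(ct)\le(c+1)\omega(t)$, and $\omega(t)\to0$ as $t\downarrow0$. If these derivatives are Lipschitz on $\mathcal B$, then $\omega(t)=O(t)$.

### 2.1. Smoothed Projection

Following Ref. 1, for $\epsilon>0$ let $y=y(\epsilon,z)$ be the minimizer of
$$\tfrac12\|y-z\|^2-\epsilon^2\sum_i\log(-g_i(y)).$$
We write
$$s_i:=-g_i(y),\qquad\lambda_i:=\epsilon^2/s_i,\qquad b_i:=\nabla g_i(y),\qquad Q_i:=\nabla^2g_i(y).$$
The minimizer is characterized by $s>0$ and
$$z-y=\sum_i\lambda_ib_i.\tag{4}$$
By the implicit function theorem, $y(\cdot,\cdot)$ is continuously differentiable. With
$$B:=\sum_i\lambda_iQ_i+\sum_i(\lambda_i/s_i)b_ib_i^T\succeq0,\qquad Y:=(I+B)^{-1},$$
we have $\|Y\|\le1$ and
$$y'_z=Y,\qquad \epsilon y'_\epsilon=-2Y\sum_i\lambda_ib_i.\tag{5}$$

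Let $\bar y=\Pi(\bar z)$. A *multiplier* of $\bar z$ is a vector $\bar\lambda\ge0$ with
$$\bar z-\bar y=\sum_i\bar\lambda_i\nabla g_i(\bar y),\qquad\bar\lambda^Tg(\bar y)=0.$$
Multipliers exist by (A1). We call $(\bar x,\bar\lambda)$ a *KKT pair* if $\bar x\in S$ and $\bar\lambda$ is a multiplier of $\bar x-F(\bar x)$.

**Lemma 2.1.**

(i) If $w\in X$, $\mu\ge0$, and $z=w+\sum_i\mu_i\nabla g_i(w)$, then $\|\Pi(z)-w\|^2\le-\mu^Tg(w)$. In particular, $\|y(\epsilon,z)-\Pi(z)\|\le\sqrt m\,\epsilon$.

(ii) $\lambda$ is bounded on bounded sets of $(\epsilon,z)$.

(iii) If $\bar\lambda$ is a multiplier of $\bar z$, $\bar y=\Pi(\bar z)$, and $\bar s=-g(\bar y)$, then
$$\lambda^T\bar s+\bar\lambda^Ts\le m\epsilon^2+[(z-y)-(\bar z-\bar y)]^T(y-\bar y).$$

(iv) $\|Yb_i\|\le s_i/\epsilon$.

**Proof.** (i) The projection inequality and convexity give
$$\|\Pi(z)-w\|^2\le(z-w)^T(\Pi(z)-w)\le\mu^T[g(\Pi(z))-g(w)]\le-\mu^Tg(w).$$

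(ii) By (4) and convexity, $-\lambda^Tg(x^\circ)\le m\epsilon^2+\|z-y\|\,\|x^\circ-y\|$.

(iii) Convexity gives $\nabla g_i(\bar y)^T(y-\bar y)\le\bar s_i-s_i\le b_i^T(y-\bar y)$. Multiply the first inequality by $\bar\lambda_i$ and the second by $\lambda_i$, and sum.

(iv) For $u=Yb_i$, we have $\|u\|^2\le b_i^Tu-(\epsilon/s_i)^2(b_i^Tu)^2\le s_i^2/(4\epsilon^2)$. □

### 2.2. Two Known Results

**Theorem 2.1.** See Ref. 19, Section 4.4. Under (A1), $\Pi$ is directionally differentiable at every point.

Since $H$ is locally Lipschitz, it follows that $H(x^*+te)/t\to H'(x^*;e^*)$ whenever $x^*\in S$, $t\downarrow0$, and $e\to e^*$.

**Theorem 2.2.** See Ref. 20. For each matrix $A$, there is a constant $c$ with the following property. If $\lambda\ge0$ and the system $A\mu=v$, $\mu\ge0$ is solvable, then it has a solution with $\|\mu-\lambda\|\le c\|A\lambda-v\|$.

### 2.3. Truncated Inverses

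Let $J=\sum_i\sigma_iu_iv_i^T$ be a singular value decomposition of a square matrix, and let $\sigma>0$. Define
$$J_\sigma^+:=\sum_{\sigma_i>\sigma}\sigma_i^{-1}v_iu_i^T,\qquad N:=\operatorname{span}\{v_i\mid\sigma_i\le\sigma\},$$
and let $\Pi_N$ be the orthogonal projection onto $N$. The range of $J_\sigma^+$ is $N^\perp$, and
$$I-J_\sigma^+J=\Pi_N,\qquad\|J_\sigma^+\|\le1/\sigma,\qquad\|JJ_\sigma^+\|\le1,\qquad\|J\Pi_N\|\le\sigma.\tag{6}$$

## 3. Smoothing Functions without Linear Independence

The map $F$ plays no role in the two estimates of this section, and it may be omitted from $\omega$.

### 3.1. Expansion of the Smoothed Projection

To handle nonisolated solutions, we let the base point range over a set.

**Definition 3.1.** A compact set $Z$ is *uniform* if there are index sets $\mathcal P\subseteq\mathcal A$, vectors $a_i$ for $i\in\mathcal A$, and $\gamma>0$ such that, for each $\bar z\in Z$ and $\bar y=\Pi(\bar z)$:

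(i) $g_i(\bar y)=0$ and $\nabla g_i(\bar y)=a_i$ for $i\in\mathcal A$, while $g_i(\bar y)\le-\gamma$ for $i\notin\mathcal A$;

(ii) every multiplier of $\bar z$ vanishes outside $\mathcal P$, and some multiplier satisfies $\bar\lambda_i\ge\gamma$ for all $i\in\mathcal P$.

Every singleton is uniform, since multipliers can be averaged.

**Theorem 3.1.** Let $Z$ be uniform. There is a constant $C$ such that, whenever $\bar z\in Z$, $\epsilon>0$, and $\rho:=\epsilon+\|z-\bar z\|$ is sufficiently small,
$$\|y(\epsilon,z)-\Pi(\bar z)-\epsilon y'_\epsilon(\epsilon,z)-y'_z(\epsilon,z)(z-\bar z)\|\le C\rho^2\omega(\rho)/\epsilon.\tag{7}$$

For $\|z-\bar z\|=O(\epsilon)$, the right side is $o(\epsilon)$, and it is $O(\epsilon^2)$ if the Hessians are locally Lipschitz. In this region, we thus obtain the primal part of Theorem 4.1(ii)–(iii) of Ref. 1 without linear independence.

**Proof.** Put $\bar y=\Pi(\bar z)$, $h=z-\bar z$, $d=y-\bar y$, and $v=\bar z-\bar y$. All constants below are independent of $\bar z\in Z$.

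First, we estimate the slacks and multipliers. Lemma 2.1(i)–(ii) gives $d=O(\rho)$ and $\lambda=O(1)$. Lemma 2.1(iii) and Definition 3.1 then give
$$s_i=O(\rho^2)\quad(i\in\mathcal P),\qquad s_i\ge\gamma/2,\ \ \lambda_i=O(\epsilon^2)\quad(i\notin\mathcal A).\tag{8}$$
By (4),
$$h=d+\sum_i\lambda_ib_i-v,\tag{9}$$
so $\sum_{\mathcal A}\lambda_ia_i-v=O(\rho)$. By Theorem 2.2, some multiplier of $\bar z$ lies within $O(\rho)$ of $\lambda$. This multiplier vanishes outside $\mathcal P$. Hence,
$$\lambda_i=O(\rho)\quad(i\notin\mathcal P),\qquad v=\sum_{\mathcal P}(\lambda_i+\tau_i)a_i,\quad\tau_i=O(\rho).\tag{10}$$

Next, we correct $d$ by a second-order term. Let $p$ be the orthogonal projection of $d$ onto $\operatorname{span}\{a_i\mid i\in\mathcal P\}$. For $i\in\mathcal P$,
$$a_i^Tp=a_i^Td=-s_i+O(\rho^2)=O(\rho^2).$$
The $a_i$ are fixed, so $p=O(\rho^2)$. Therefore, $b_i^Tp=a_i^Td+O(\rho^3)$ for $i\in\mathcal P$. Integration by parts gives, for the same $i$,
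$$(a_i+b_i)^Td+2s_i=\int_0^1(2t-1)\,d^T\nabla^2g_i(\bar y+td)\,d\;\mathrm dt=O(\rho^2\omega(\rho)),$$
where we used $\int_0^1(2t-1)\,\mathrm dt=0$. Thus,
$$b_i^T(d+p)=-2s_i+r_i,\qquad r_i=O(\rho^2\omega(\rho)),\qquad i\in\mathcal P.$$
For the other active indices, Taylor's formula gives
$$b_i^T(d+p)=-s_i+r_i,\qquad r_i=O(\rho^2),\qquad i\in\mathcal A\setminus\mathcal P.$$
By (10), in both cases,
$$\lambda_ir_i=O(\rho^2\omega(\rho)).\tag{11}$$

Finally, let $\dot y:=\epsilon y'_\epsilon+y'_zh$. From (5) and (9),
$$(I+B)\dot y=d-v-\sum_i\lambda_ib_i.$$
From (8), (10), and the formulas for $b_i^T(d+p)$,
$$(I+B)(d+p)=d+\sum_{\mathcal P}\lambda_i(Q_id-2b_i)-\sum_{\mathcal A\setminus\mathcal P}\lambda_ib_i+\sum_{\mathcal A}\frac{\lambda_ir_i}{s_i}b_i+O(\rho^2).$$
We subtract, and use (10) together with $b_i-Q_id=a_i+O(\rho\,\omega(\rho))$ and $\tau_i(a_i-b_i)=O(\rho^2)$ for $i\in\mathcal P$. The result is
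$$(I+B)(d+p-\dot y)=\sum_{\mathcal P}\tau_ib_i+\sum_{\mathcal A}\frac{\lambda_ir_i}{s_i}b_i+O(\rho\,\omega(\rho)).$$
Multiplying by $Y$ and applying Lemma 2.1(iv), we obtain
$$\|d+p-\dot y\|\le\frac1\epsilon\sum_{\mathcal P}|\tau_i|s_i+\frac1\epsilon\sum_{\mathcal A}\lambda_i|r_i|+O(\rho\,\omega(\rho)).$$
Now (7) follows from (8), (10), (11), $p=O(\rho^2)$, and $\epsilon\le\rho\le\omega(\rho)$. □

### 3.2. Range of Validity of the Linearization

The next estimate resembles the Dikin ellipsoid property (Ref. 21), although our barrier need not be self-concordant. Its constant does not depend on $M$, and this will be essential.

**Proposition 3.1.** Fix $M>0$ and a bounded set of points $z$. For all sufficiently small $\epsilon$, if $\|h\|\le M\epsilon$ and $p:=Yh$ satisfies $p^T(h-p)\le\epsilon^2/4$, then
$$\|\Pi(z+h)-y(\epsilon,z)-p\|\le\sqrt{m+1}\,\epsilon.$$

**Proof.** Put $W=\sum_i\lambda_iQ_i$ and $\theta_i=b_i^Tp/s_i$. Since $h-p=Bp$,
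$$p^TWp+\epsilon^2\sum_i\theta_i^2\le\epsilon^2/4.$$
In particular, $|\theta_i|\le1/2$. As $\lambda$ is bounded and $\|p\|\le M\epsilon$,
$$-\lambda_ig_i(y+p)=\epsilon^2(1-\theta_i)-\tfrac12\lambda_ip^TQ_ip+o(\epsilon^2)\ge\tfrac38\epsilon^2+o(\epsilon^2).$$
Hence, $y+p\in X$ for small $\epsilon$.

Let $\xi=\Pi(z+h)-y$. Then $\xi=O(\epsilon)$, and $g_i(y+\xi)\le0$ gives
$$b_i^T\xi\le s_i-\tfrac12\xi^TQ_i\xi+o(\epsilon^2).$$
Also, $z+h-y-p=\sum_i\lambda_i(1+\theta_i)b_i+Wp$. The projection inequality and $1+\theta_i\ge1/2$ yield
$$\begin{aligned}\|\xi-p\|^2&\le\sum_i\lambda_i(1+\theta_i)b_i^T(\xi-p)+p^TW(\xi-p)\\&\le\epsilon^2\sum_i(1-\theta_i^2)-(\xi/2-p)^TW(\xi/2-p)+o(\epsilon^2)\\&\le m\epsilon^2+o(\epsilon^2).\end{aligned}$$
All remainders are uniform, because the Hessians are uniformly continuous on bounded sets. □

### 3.3. Failure of Semismoothness

If $\Pi$ is semismooth at $\bar z$, then, at points $z\to\bar z$ where $\Pi$ is differentiable,
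$$\Pi(z)-\Pi(\bar z)-\Pi'(z)(z-\bar z)\tag{12}$$
is $o(\|z-\bar z\|)$. If $\Pi$ is strongly semismooth, then (12) is $O(\|z-\bar z\|^2)$.

**Example 3.1.** For $(u,\tau)\in\mathbb R^2\times\mathbb R$, let
$$g_{1,2}(u,\tau)=f(u)\pm\tfrac12(u_2^2-u_1^3)-\tau,\qquad f(u)=\|u\|^2+\|u\|^4.$$
Since $\nabla^2f(u)\succeq(2+4\|u\|^2)I$, these polynomials are convex, and (A1) holds. Let $\bar z=(0,0,-1)$, so that $\Pi(\bar z)=0$. For $t>0$, put
$$u_t=(t^2,t^3),\qquad w_t=(u_t,f(u_t)),\qquad z_t=w_t+(\nabla f(u_t),-1).$$
Then $\Pi(z_t)=w_t$, with linearly independent gradients and multiplier $(1/2,1/2)$. So, near $z_t$, the map $\Pi$ is smooth and takes values in $\{g_1=g_2=0\}$. Consequently, the vector $q_t=(-3t,2,0)$ is orthogonal to the range of $\Pi'(z_t)$.

Since $q_t^Tw_t=-t^3$, the norm of (12) at $z_t$ is at least $t^3/\|q_t\|$, whereas $\|z_t-\bar z\|=O(t^2)$. Thus, $\Pi$ is not strongly semismooth.

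The second example uses accumulating corners, a device also found in Ref. 22.

**Example 3.2.** On $\mathbb R^2$, let $F(x)=x/2+(0,1)$. Set $t_0=1$, and define $t_{k+1}>0$ by
$$t_{k+1}(1+\mu_k)=t_k/2,\qquad\mu_k:=1+t_{k+1}^2/2-t_k^2/4.$$
Then $\mu_k>0$, $t_{k+1}\le2t_k/7$, and $t_{k+1}/t_k\to1/4$. Choose $\psi\in C^\infty(\mathbb R)$, flat at $0$, with
$$|\psi''|\le1,\qquad\psi(t_k)=0\ne\psi'(t_k).$$
A sum of disjointly supported bumps with rapidly decreasing amplitudes has these properties. Let
$$g_{1,2}(u,\tau)=u^2/2\pm\psi(u)-\tau.$$
Then (A1) and (A2) hold, and $S=\{0\}$. Condition (b) holds because $\|U\|\le1$ and $I-F'=I/2$.

The points $w^k=(t_k,t_k^2/2)$ are corners of $X$, and
$$z^k:=w^k-F(w^k)=w^{k+1}+\tfrac12\mu_k[\nabla g_1(w^{k+1})+\nabla g_2(w^{k+1})].$$
So, $\Pi\equiv w^{k+1}$ near $z^k$. With $\bar z=(0,-1)$, the expression (12) at $z^k$ equals $w^{k+1}$, while $\|z^k-\bar z\|=\|w^k\|/2$. Thus, $\Pi$ is not semismooth at $\bar z$.

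Now consider Algorithm 5.1 of Ref. 1, with Armijo constant at most $1/4$. Choose open balls $\mathcal U_k$ about $w^k$, of radius $o(t_k)$, such that $x-F(x)$ lies in the interior of $\Pi^{-1}(w^{k+1})$ for all $x\in\mathcal U_k$.

Fix $x\in\mathcal U_k$ and let $\epsilon\downarrow0$. Both $\lambda_i$ have positive limits, so Lemma 2.1(iv) gives $Y\to0$. Hence, the full Newton step of Ref. 1 leads from $x$ to a point tending to $w^{k+1}$. In the limit, it reduces the residual by a factor $1/4+o(1)$ as $k\to\infty$. It therefore passes the tests (41), (42), and (44) of Ref. 1 when $k$ is large and $\epsilon$ is small.

The rule (45) of Ref. 1 permits arbitrarily small smoothing parameters. Thus, there is a run of that algorithm which starts at some $w^{k_0}$ and visits $\mathcal U_{k_0+1},\mathcal U_{k_0+2},\dots$ in turn. It converges linearly, with ratio $1/4$. So, (c) cannot simply be deleted from Corollary 6.2 of Ref. 1.

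## 4. Smoothing Newton Method

We use the smoothing function (37) of Ref. 1, with Tikhonov weight $\epsilon^2$:
$$G_\epsilon(x):=x-y(\epsilon,z),\qquad z:=x-F(x)-\epsilon^2x.$$
With $D:=F'(x)+\epsilon^2I$, define
$$J_\epsilon(x):=G_\epsilon'(x)=I-Y(I-D),$$
$$R_\epsilon(x):=G_\epsilon(x)-\epsilon\,\partial_\epsilon G_\epsilon(x)=G_\epsilon(x)+\epsilon y'_\epsilon-2\epsilon^2Yx.$$
Thus, $R_\epsilon(x)+J_\epsilon(x)d$ is the linearization of $G$ at $(\epsilon,x)$, evaluated at $(0,x+d)$.

For $g(x)<0$ and $\eta>0$, let
$$\Psi_\eta(x):=F(x)+\eta^2x+\sum_i\frac{\eta^2}{-g_i(x)}\nabla g_i(x).$$
By (4), $\Psi_\eta$ and $G_\eta$ have the same zeros. The Jacobian $\Psi'_\eta(x)$ is positive definite.

For $K\ge1$, the truncation level is
$$\sigma(K,x):=\frac1{512\,mK^4\ell(x)^3},\qquad\ell(x):=3+\|F'(x)\|.$$

**Algorithm 4.1.**

*Step 0.* Choose $\beta,\delta\in(0,1)$ and $c^0$ with $g(c^0)<0$; for instance, $c^0=y(1,z)$ with $z$ arbitrary. Set $j:=1$.

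*Step 1.* Set $\eta_j:=2^{-j}$ and $x:=c^{j-1}$. While $\|\Psi_{\eta_j}(x)\|>\eta_j^2$, solve $\Psi'_{\eta_j}(x)p=-\Psi_{\eta_j}(x)$ and replace $x$ by $x+\delta^lp$, where $l\ge0$ is the least integer with
$$g(x+\delta^lp)<0,\qquad\|\Psi_{\eta_j}(x+\delta^lp)\|\le(1-\beta\delta^l)\|\Psi_{\eta_j}(x)\|.$$
Then set $c^j:=x$, and let $K_j$ be the largest power of $2$ dividing $j$.

*Step 2.* If $H(x)=0$, stop. Otherwise, set $\epsilon:=\|H(x)\|$, $\sigma:=\sigma(K_j,x)$, and
$$d:=-[J_\epsilon(x)]_\sigma^+R_\epsilon(x).\tag{13}$$

*Step 3.* If
$$\|d\|\le K_j\epsilon\qquad\text{and}\qquad\|H(x+d)\|\le\epsilon/2,\tag{14}$$
replace $x$ by $x+d$ and go to Step 2. Otherwise, increase $j$ by one and go to Step 1.

The work done with a fixed $j$ is called *cycle* $j$. We write $x^0,x^1,\dots$ for the successive points at which Step 2 is entered.

**Remark 4.1.**

(i) In Ref. 1, $\epsilon$ is at most of the order of $\|H(x)\|^2$. Here, $\epsilon=\|H(x)\|$, which will keep us in the region where (7) is useful. The larger smoothing error is removed by the derivative with respect to $\epsilon$.

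(ii) Every power of $2$ occurs infinitely often among the $K_j$. No knowledge of $\kappa$, $\omega$, or $\dim S$ is needed.

(iii) The points $c^j$ do not depend on Steps 2–3. We regard them as defined for all $j$.

## 5. Convergence Analysis

If the algorithm stops, it has found a solution. We assume in the proofs that it does not stop. Define
$$\mathcal A:=\{i\mid g_i=0\text{ on }S\},\qquad\mathcal P:=\{i\mid\bar\lambda_i>0\text{ for some KKT pair }(\bar x,\bar\lambda)\},$$
and let $\lambda_i^j:=-\eta_j^2/g_i(c^j)$.

**Lemma 5.1.** Step 1 always terminates. The sequence $\{(c^j,\lambda^j)\}$ is bounded, and $\|H(c^j)\|=O(\eta_j)$. Each accumulation point $(\hat x,\hat\lambda)$ is a KKT pair with
$$g_i(\hat x)<0\quad(i\notin\mathcal A),\qquad\hat\lambda_i>0\quad(i\in\mathcal P).\tag{15}$$
In particular, $\mathcal P\subseteq\mathcal A$.

**Proof.** Let $g(x)<0$ and $r=\Psi_\eta(x)$. By (4),
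$$x=y(\eta,z),\qquad z=x-F(x)-\eta^2x+r.\tag{16}$$
Let $(\bar x,\bar\lambda)$ be a KKT pair, and let $\bar s=-g(\bar x)$. Lemma 2.1(iii) and the monotonicity of $F$ give
$$0\le\sum_i\Big(\frac{\bar s_i}{s_i}+\frac{\bar\lambda_i}{\lambda_i}\Big)\le m+(\eta^{-2}r-x)^T(x-\bar x).\tag{17}$$

For fixed $\eta$, this shows that the level sets of $\|\Psi_\eta\|$ are bounded. On such a set, $\lambda$ is bounded by (16) and Lemma 2.1(ii), so $s$ is bounded away from zero. The level sets are therefore compact subsets of $\{g<0\}$. On them, $\Psi_\eta'$ is uniformly continuous and has a bounded inverse. Hence, the step sizes in Step 1 are bounded below, and Step 1 terminates.

At $x=c^j$, we have $\|\eta_j^{-2}r\|\le1$. So, (17) bounds $c^j$ independently of $j$. Lemma 2.1(i)–(ii) and (16) then show that $\|H(c^j)\|=O(\eta_j)$ and that $\{\lambda^j\}$ is bounded. Passing to the limit in $\Psi_{\eta_j}(c^j)\to0$ and $\lambda_i^jg_i(c^j)\to0$ shows that $(\hat x,\hat\lambda)$ is a KKT pair.

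Finally, for each fixed KKT pair, the right side of (17) is bounded along $\{c^j\}$. Thus, $\bar s_i>0$ implies $g_i(\hat x)<0$, and $\bar\lambda_i>0$ implies $\hat\lambda_i>0$. This is (15), and complementarity gives $\mathcal P\subseteq\mathcal A$. □

**Theorem 5.1.** Under (A1) and (A2), the sequence $\{x^k\}$ is bounded, and all its accumulation points solve the VIP.

**Proof.** By (14), the iterates of cycle $j$ stay within $2K_j\|H(c^j)\|=O(j2^{-j})$ of $c^j$, and their residuals are halved at each step. If there are infinitely many cycles, the claim follows from Lemma 5.1. Otherwise, the iterates of the last cycle form a Cauchy sequence whose residuals tend to zero. □

We now transfer the estimates of Section 3 to $G_\epsilon$. Put
$$T(K,x):=8\sqrt m\,K^2\ell(x),\qquad\text{so that}\qquad\sigma=1/(8\ell T^2).$$

**Lemma 5.2.**

(i) Let $S_0\subseteq S$ be compact, and suppose that $\{\bar x-F(\bar x)\mid\bar x\in S_0\}$ is uniform. Fix $M>0$. Uniformly for $\bar x\in S_0$ and $\|x-\bar x\|\le M\epsilon$, as $\epsilon\downarrow0$,
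$$E:=R_\epsilon(x)-J_\epsilon(x)(x-\bar x)=O(\epsilon\,\omega(\epsilon)).$$

(ii) Fix $K\ge1$ and a bounded set of points $x$. If $\epsilon=\|H(x)\|>0$ is sufficiently small, then each unit vector $e$ with $\|J_\epsilon(x)e\|\le2\sigma(K,x)$ satisfies
$$\|H(x+T(K,x)\,\epsilon e)\|\le4\sqrt m\,\epsilon.$$

**Proof.** (i) Let $\bar z=\bar x-F(\bar x)$. Then $\Pi(\bar z)=\bar x$ and $z-\bar z=O(\epsilon)$. The definitions give
$$E=-[y-\bar x-\epsilon y'_\epsilon-Y(z-\bar z)]+Y[F(x)-F(\bar x)-D(x-\bar x)-\epsilon^2x].$$
The first bracket is $O(\epsilon\,\omega(\epsilon))$ by Theorem 3.1. So is the second, by Taylor's formula.

(ii) Write $J=J_\epsilon(x)$, $v=T\epsilon e$, $h=(I-D)v$, and $p=Yh$. Then $p=v-Jv$ and $h-p=Jv-Dv$. Since $v^TDv\ge0$,
$$p^T(h-p)\le(1+\|D\|)\,\|v\|\,\|Jv\|\le2\sigma\ell T^2\epsilon^2=\epsilon^2/4.$$
Moreover, $x+v-F(x+v)=z+h+o(\epsilon)$. Hence,
$$H(x+v)=G_\epsilon(x)+Jv+[y+p-\Pi(z+h)]+o(\epsilon).$$
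By Lemma 2.1(i), $\|G_\epsilon(x)\|\le(1+\sqrt m)\epsilon+o(\epsilon)$. Also, $\|Jv\|\le2\sigma T\epsilon\le\epsilon/288$. By Proposition 3.1, the bracket has norm at most $\sqrt{m+1}\,\epsilon$. The claim follows, since $1+\sqrt m+\sqrt{m+1}+1/288<4\sqrt m$. □

The tests (14) ask only for linear progress. The next theorem shows that passing them forever forces the fast rate. It does not use the error bound.

**Theorem 5.2.** Suppose that some cycle never ends. Then $\{x^k\}$ converges to some $x^*\in S$, and
$$\|x^{k+1}-x^*\|=O\big(\|x^k-x^*\|\,\omega(\|x^k-x^*\|)\big),\tag{18}$$
where $\omega$ is taken on any ball centered at $x^*$.

**Proof.** Let $K$ be the constant of this cycle, and let $\epsilon_k=\|H(x^k)\|$. By (14), $x^k\to x^*\in S$, and for large $k$,
$$\|x^k-x^*\|\le2K\epsilon_k.\tag{19}$$
Below, $J,\sigma,N,\ell,T$ are evaluated at $x^k$. Note that $\sigma$, $\ell$, and $T$ have positive finite limits. For large $k$, the number $\ell$ is a Lipschitz constant of $H$ on a fixed neighborhood of $x^*$.

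Lemma 5.2(i), with $S_0=\{x^*\}$ and $x=x^k$, gives $E=O(\epsilon_k\omega(\epsilon_k))$. By (6) and (13),
$$u:=x^{k+1}-x^*=\Pi_N(x^k-x^*)-J_\sigma^+E.$$
The first term on the right equals $\Pi_Nu$. Hence,
$$\|Ju\|\le\sigma\|u\|+\|E\|.\tag{20}$$

We claim that $\|Ju\|>2\sigma\|u\|$ for all large $k$. Suppose that this fails along a subsequence. We may assume that $e:=u/\|u\|\to e^*$ along it. By Lemma 5.2(ii), (19), and $K\ell\ge3$,
$$\|H(x^*+T\epsilon_ke)\|\le(4\sqrt m+2K\ell)\epsilon_k\le\frac5{12K}\,T\epsilon_k.$$
So, Theorem 2.1 gives $\|H'(x^*;e^*)\|\le5/(12K)$. On the other hand, (19) at $k+1$ says that $\|H(x^*+u)\|\ge\|u\|/(2K)$. This gives $\|H'(x^*;e^*)\|\ge1/(2K)$, a contradiction.

The claim and (20) yield $\|u\|\le\|E\|/\sigma$. Since $\epsilon_k\le\ell\|x^k-x^*\|$, we obtain (18). □

It remains to prove that some cycle never ends.

**Assumption 5.1.** Each point of $S$ has a neighborhood on which (3) holds for some $\kappa>0$.

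Let $L$ be the subspace parallel to the affine hull of $S$.

**Lemma 5.3.** Let $(\hat x,\hat\lambda)$ be a KKT pair satisfying (15).

(i) For $i\in\mathcal A$, the gradient $\nabla g_i$ equals a constant $a_i$ on $S$. The set $F(S)$ lies in $V:=\operatorname{span}\{a_i\mid i\in\mathcal P\}$. For a small closed ball $\mathcal U$ about $\hat x$, the set $\{\bar x-F(\bar x)\mid\bar x\in S\cap\mathcal U\}$ is uniform, with index sets $\mathcal A$ and $\mathcal P$.

(ii) Under Assumption 5.1, $\hat x$ lies in the relative interior of $S$. Moreover, $L$ contains the subspace
$$\mathcal C:=\{v\mid a_i^Tv=0\ (i\in\mathcal A),\ \ \nabla^2g_i(\hat x)v=0\ (i\in\mathcal P),\ \ F'(\hat x)v\in V\}.$$

**Proof.** (i) Let $i\in\mathcal A$ and $x,x'\in S$. Since $g_i$ vanishes on the segment $[x,x']$, we have $\nabla g_i(x)^T(x'-x)=0$. So, $x'$ minimizes the nonnegative function $g_i(\cdot)-\nabla g_i(x)^T(\cdot-x)$. This gives $\nabla g_i(x')=\nabla g_i(x)$.

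The multiplier of every KKT pair vanishes outside $\mathcal P$, so $F(S)\subseteq V$. For $\bar x\in S$ near $\hat x$, we can therefore write
$$F(\hat x)-F(\bar x)=\sum_{\mathcal P}\tau_ia_i,\qquad\tau=O(\|\bar x-\hat x\|).$$
Then $\hat\lambda+\tau$ is a multiplier at $\bar x$, and uniformity follows from (15).

(ii) There is a vector $q$ with $a_i^Tq=0$ for $i\in\mathcal P$ and $a_i^Tq<0$ for $i\in\mathcal A\setminus\mathcal P$. Otherwise, Motzkin's theorem of the alternative gives $\sum_{\mathcal A}\mu_ia_i=0$, with $\mu$ nonnegative and nonzero on $\mathcal A\setminus\mathcal P$. Then $\hat\lambda+t\mu$ is a multiplier for small $t>0$, contrary to the definition of $\mathcal P$.

Let $v\in\mathcal C$. Scale $q$ so that
$$a_i^Tq+\tfrac12v^T\nabla^2g_i(\hat x)v<0,\qquad i\in\mathcal A\setminus\mathcal P.$$
At $\hat x+tv+t^2q$, for small $t>0$, the constraints in $\mathcal P$ have values $o(t^2)$, and all the others are negative. A convex combination with $x^\circ$, of weight $o(t^2)$, gives a point
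$$x_t=\hat x+tv+t^2q+o(t^2)\in X.$$
For $i\in\mathcal P$, we have $g_i(x_t)=o(t^2)$ and $\nabla g_i(x_t)=a_i+o(t)$. Since $F'(\hat x)v\in V$,
$$-F(x_t)=\sum_{\mathcal P}\mu_i(t)\nabla g_i(x_t)+o(t),\qquad\mu_i(t)=\hat\lambda_i+O(t)>0.$$
Lemma 2.1(i) now gives $H(x_t)=o(t)$. By (3),
$$\operatorname{dist}(\hat x+tv,S)=o(t),\qquad v\in\mathcal C.\tag{21}$$
This proves $\mathcal C\subseteq L$.

For $x'\in S$, differentiation along $[\hat x,x']$ and part (i) show that $x'-\hat x\in\mathcal C$. Suppose that $\hat x$ is on the relative boundary of $S$. Then some vector $\nu$ satisfies $\nu^T(x-\hat x)\le0$ on $S$, with strict inequality at some $x'\in S$. This contradicts (21) for $v=\hat x-x'$. □

We can now prove the main result.

**Theorem 5.3.** Suppose that (A1), (A2), and Assumption 5.1 hold. Then Algorithm 4.1 either stops at a solution or executes Step 1 only finitely many times. In the second case, the whole sequence $\{x^k\}$ converges Q-superlinearly to a solution $x^*$.

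If $F'$ and the $\nabla^2g_i$ are Hölder continuous near $x^*$ with exponent $\alpha\in(0,1]$, then the Q-order is at least $1+\alpha$. In particular, the convergence is Q-quadratic if they are Lipschitz near $x^*$.

**Proof.** By Theorem 5.2, it suffices to show that some cycle never ends. Suppose that all cycles end.

The accumulation points of $\{c^j\}$ form a compact subset of $S$. So, (3) holds with a single $\kappa$ on a neighborhood of this set. Fix a power of two $K\ge\kappa+1$, and let $\hat x$ be an accumulation point of $\{c^j\mid K_j=K\}$. By Lemma 5.1, Lemma 5.3 applies at $\hat x$.

We show that (14), with constant $K$, holds at every $x\notin S$ sufficiently close to $\hat x$. Let $\epsilon=\|H(x)\|$ and $J=J_\epsilon(x)$, and let $\bar x$ be the projection of $x$ onto $S$. All limits below are taken as $x\to\hat x$. Note that $\sigma$ stays bounded away from zero. By (3) and Lemma 5.3(ii),
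$$\|x-\bar x\|\le\kappa\epsilon,\qquad x-\bar x\in L^\perp,$$
and $\bar x+\epsilon v\in S\cap\mathcal U$ for all unit vectors $v\in L$.

Apply Lemma 5.2(i) at $\bar x$ and at $\bar x+\epsilon v$, and subtract. We obtain
$$E:=R_\epsilon(x)-J(x-\bar x)=o(\epsilon),\qquad\|Jv\|=o(1)\|v\|\ \text{ uniformly for }v\in L.\tag{22}$$

Next, let $e\in L^\perp$ be a unit vector. Then $\operatorname{dist}(x+T\epsilon e,S)\ge(T-\kappa)\epsilon$. So, by (3),
$$\|H(x+T\epsilon e)\|\ge(T/\kappa-1)\epsilon>4\sqrt m\,\epsilon.$$
Lemma 5.2(ii) implies that $\|Je\|>2\sigma$. Hence, $N\cap L^\perp=\{0\}$, and so $\dim N\le\dim L$.

By (6) and (22), for $v\in L$,
$$\|v-\Pi_Nv\|\le\|Jv\|/\sigma=o(1)\|v\|.$$
Thus, $\Pi_N$ maps $L$ bijectively onto $N$, and every unit vector of $N$ is within $o(1)$ of $L$. Since $x-\bar x\in L^\perp$, it follows that $\Pi_N(x-\bar x)=o(\epsilon)$. Therefore,
$$x+d-\bar x=\Pi_N(x-\bar x)-J_\sigma^+E=o(\epsilon).$$
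This gives $\|d\|\le\kappa\epsilon+o(\epsilon)$ and $\|H(x+d)\|=o(\epsilon)$, which proves (14) near $\hat x$.

The iterates of a cycle with $K_j=K$ stay within $2K\|H(c^j)\|$ of $c^j$. If $c^j$ is close enough to $\hat x$, they all pass (14), and this cycle never ends. This is a contradiction. □

**Corollary 5.1.** Suppose that (A1) and (A2) hold, and that (b) holds at a solution $x^*$. Then Algorithm 4.1 stops at $x^*$ or converges to $x^*$ Q-superlinearly. The rate is Q-quadratic if $F'$ and the $\nabla^2g_i$ are Lipschitz near $x^*$.

**Proof.** By the chain rule and the inverse function theorem for Lipschitz maps (Ref. 23, Sections 2.6 and 7.1), condition (b) implies that $H$ has a Lipschitz local inverse at $x^*$. Since $S$ is convex, $S=\{x^*\}$, and (3) holds. Now apply Theorem 5.3. □

**Remark 5.1.**

(i) Corollary 5.1 applies to Example 3.2, with a quadratic rate. If we add to that example a free variable on which $F$ acts as zero, then (a), (b), (c), and the semismoothness of $\Pi$ all fail. Theorem 5.3 still gives a quadratic rate.

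(ii) Assumption 5.1 does not imply an error bound for the KKT system at every multiplier. Let $F\equiv(0,0,1)$ and $X=\{x\mid x_1^2\le x_3,\ x_2^2\le x_3\}$, so that $S=\{0\}$. For $x$ near $0$ and $w=x-H(x)$, we have $\|w\|^2/3\le w_3\le H(x)^Tw$. Hence, $\|x\|\le4\|H(x)\|$. However, the point $(0,t,t^2)$ with multiplier $(1,0)$ has KKT residual $t^2$, and its distance from $S$ is at least $|t|$.

## 6. Version with Linear Systems Only

Like the method of Ref. 1, Algorithm 4.1 evaluates $\Pi$ and $y$, which requires solving convex programs. Step 1 does not need these evaluations. We now show that, for Lipschitz data, they can be avoided altogether once a strictly feasible point $c^0$ is known. The rate then refers to the primal–dual pairs.

**Algorithm 6.1.** Keep Steps 0–1 of Algorithm 4.1, and continue cycle $j$ as follows.

*Step 2′.* Define
$$\mathcal A_j:=\{i\mid-g_i(c^j)\le\sqrt{\eta_j}\},\qquad\mathcal P_j:=\{i\mid\lambda_i^j>\sqrt{\eta_j}\}\subseteq\mathcal A_j.$$
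For $w=(x,\mu)$, with $\mu$ indexed by $\mathcal P_j$, let
$$\Phi(w):=\Big(F(x)+\sum_{\mathcal P_j}\mu_i\nabla g_i(x),\ g_{\mathcal A_j}(x)\Big).$$
Call $w$ *admissible* if $\mu>0$ and $g_i(x)<0$ for $i\notin\mathcal A_j$. Set $w:=(c^j,\lambda^j_{\mathcal P_j})$.

*Step 3′.* Let $\phi:=\|\Phi(w)\|$. If $\phi=0$, stop. Otherwise, solve
$$[\Phi'(w)^T\Phi'(w)+\phi^2I]\,d=-\Phi'(w)^T\Phi(w).$$
If $w+d$ is admissible and
$$\|d\|\le j\phi,\qquad\|\Phi(w+d)\|\le\min\{\phi/2,\ j\phi^2\},\tag{23}$$
replace $w$ by $w+d$ and repeat Step 3′. Otherwise, increase $j$ by one and go to Step 1.

**Theorem 6.1.** Suppose that (A1), (A2), and Assumption 5.1 hold, and that $F'$ and the $\nabla^2g_i$ are locally Lipschitz. Then Algorithm 6.1 either stops at a KKT pair, or has a last cycle whose iterates $w^k$ converge Q-quadratically to a KKT pair. Here, $\mu$ is extended by zeros outside $\mathcal P_j$.

**Proof.** A zero of $\Phi$ that is a limit of admissible points is a KKT pair. If cycle $j$ never ends, then (23) shows that $w^k$ converges to such a zero $w^*$, and that
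$$\|w^{k+1}-w^*\|\le2j\phi_{k+1}\le2j^2\phi_k^2=O(\|w^k-w^*\|^2).$$
So, suppose that the algorithm does not stop and that every cycle ends. Take a subsequence along which $(c^j,\lambda^j)\to(\hat x,\hat\lambda)$.

First, we show that the index sets are identified. By (3) and Lemma 5.1, $c^j$ is within $O(\eta_j)$ of some $\bar x^j\in S$. Hence, $g_i(c^j)=O(\eta_j)$ for $i\in\mathcal A$. The point $z$ in (16) is within $O(\eta_j)$ of $\bar x^j-F(\bar x^j)$. So, Lemma 5.3(i) and (10) give $\lambda_i^j=O(\eta_j)$ for $i\notin\mathcal P$. Together with (15), this shows that $\mathcal A_j=\mathcal A$ and $\mathcal P_j=\mathcal P$ for large $j$ in the subsequence.

From now on, $\Phi$ refers to these sets. All points near $\hat w:=(\hat x,\hat\lambda_{\mathcal P})$ are admissible. We claim that, near $\hat w$,
$$\operatorname{dist}(w,\Phi^{-1}(0))=O(\|\Phi(w)\|).\tag{24}$$
If not, there are points $w^l\to\hat w$, with nearest zeros $\bar w^l=(\bar x^l,\bar\mu^l)$, such that
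$$t_l:=\|w^l-\bar w^l\|>0,\qquad\Phi(w^l)=o(t_l),\qquad(w^l-\bar w^l)/t_l\to(v,\tau).$$
Then $\Phi'(\hat w)(v,\tau)=0$. That is, $a_i^Tv=0$ for $i\in\mathcal A$, and
$$F'(\hat x)v+\sum_{\mathcal P}\hat\lambda_i\nabla^2g_i(\hat x)v+\sum_{\mathcal P}\tau_ia_i=0.$$
Multiply this equation by $v^T$. Monotonicity, convexity, and $\hat\lambda_{\mathcal P}>0$ give $\nabla^2g_i(\hat x)v=0$ for $i\in\mathcal P$. Hence, $F'(\hat x)v+\sum_{\mathcal P}\tau_ia_i=0$, and $v\in\mathcal C$.

By Lemma 5.3(ii), $\bar x^l+t_lv\in S$ for large $l$. The vector
$$F(\bar x^l+t_lv)+\sum_{\mathcal P}(\bar\mu_i^l+t_l\tau_i)a_i$$
lies in $V$ and is $o(t_l)$. A change of size $o(t_l)$ in the multipliers therefore makes it vanish. This produces a zero of $\Phi$ within $o(t_l)$ of $w^l$, contrary to the definition of $t_l$. Thus, (24) holds.

We finish as in Ref. 18. The step $d$ minimizes
$$\|\Phi(w)+\Phi'(w)d\|^2+\phi^2\|d\|^2.$$
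By (24) and the Lipschitz continuity of $\Phi'$, the step to a nearest zero gives this function the value $O(\phi^4)$. Hence, on a neighborhood of $\hat w$, and for a constant $C$ independent of $j$,
$$\|d\|\le C\phi,\qquad\|\Phi(w+d)\|\le C\phi^2.$$
Take $j\ge C$ far enough along the subsequence. By induction, all steps of cycle $j$ pass the tests, and its iterates stay within $2C\|\Phi(c^j,\lambda^j_{\mathcal P})\|$ of their starting point. So, this cycle never ends, which is a contradiction. □

## 7. Final Remarks

For monotone problems with $C^2$ convex constraints and a Slater point, a local error bound suffices for the superlinear convergence established in Ref. 1, and for the quadratic convergence when the derivatives are Lipschitz. Neither linear independence, nonsingularity, strict complementarity, nor semismoothness of the projection is required.

The results are asymptotic. We have not bounded the number of cycles that precede the last one, the constant in $\sigma(K,x)$ is conservative, and Algorithm 4.1 assumes exact evaluations of $\Pi$ and $y$. Also, Assumption 5.1 cannot simply be dropped from Theorem 5.3: for $F(x)=x^3$ on $[-1,1]$, inequality (19) cannot hold along an infinite cycle.
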